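\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\OT}{\mathbf{OT}}
\newcommand{\DM}{\delta_{\rm DIDM}}
\newcommand{\tow}{\operatorname{tow}}

\title{From Approximate to Exact Indistinguishability of Attributed Graphs under Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask whether two attributed graphs that message passing neural networks (MPNNs) can barely tell apart are small perturbations of two graphs that MPNNs cannot tell apart at all. Closeness is measured by the DIDM mover's distance of Rauchwerger, Jegelka and Levie, and perturbations by the edit distance on edges and attributes. The answer is positive, and we determine the worst-case cost of this repair, up to constant factors, for every depth $L$ and attribute dimension $p$. For $p\ge1$ and distance $\delta$, it is $\delta^{1/2}$ when $L=1$, $\delta^{1/(p+3)}$ when $L=2$, and $(\log\ell/\ell)^{1/p}$ when $L\ge3$, where $\ell$ is the $(L-2)$-fold logarithm of $1/\delta$. Uniformly in the depth, it is $(\log^*(1/\delta))^{-1/2}$. The last rate is also the sharp stability modulus of fractional isomorphism for simple graphs. As a further consequence, the uniform limits of $L$-layer MPNNs are exactly the functions that respect $L$ rounds of the Weisfeiler--Leman test and are uniformly continuous under edits.
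\end{abstract}

\section{Introduction}

Message passing neural networks (MPNNs) are the standard model for learning on graphs with node attributes, and their expressivity has two descriptions. The classical one is exact: all $L$-layer MPNNs agree on two graphs precisely when $L$ rounds of the Weisfeiler--Leman (WL) test fail to separate them \cite{xu,morris}. The fine-grained one replaces this equivalence relation by a distance \cite{boker,chen,chuang,fine}. Building on the iterated degree measures of \cite{gr} and on \cite{fine}, Rauchwerger, Jegelka and Levie \cite{rjl} introduced the \emph{DIDM mover's distance} on attributed graphs and graphons. They showed that two inputs are close in this distance exactly when all MPNNs give close outputs, and they derived universality and generalization theorems. The theory has since been extended to sparse graphs \cite{agl}.

There is an obvious way to produce two graphs that are close in this sense. One starts from a pair that the WL test does not separate, changes a few edges, and moves the attributes slightly. We ask whether this is the only way:
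\begin{quote}
\emph{If two attributed graphs are at DIDM mover's distance $\delta$, how much must they be edited to become exactly indistinguishable?}
\end{quote}
The question asks how much the fine-grained description adds to the classical one. The compactness theorem of \cite{rjl} does not answer it directly, because the space of graphons is not compact under edits. Moreover, exact WL colors are discontinuous. An arbitrarily small difference between attributes can reveal the entire graph in one round.

The closest earlier result that we know of is due to Hladk\'y and Hng \cite{hh}. They showed that fractionally isomorphic graphons can be approximated in cut distance by fractionally isomorphic graphs. Their input is exactly indistinguishable, and their approximating graphs can be chosen freely. Here the input is only nearly indistinguishable, and almost all of its edges must be kept. Appendix \ref{A} discusses further related work and the origins of our tools.

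\textbf{Contributions.} We answer the question with matching upper and lower bounds.
\begin{itemize}
\item For each depth and attribute dimension, we determine the order of the worst-case repair cost (Theorem \ref{T1}). With attributes, it is a power of $\delta$ for one or two layers, and each further layer adds a logarithm.
\item We determine the order of the cost uniformly in the depth (Theorem \ref{T2}). To guarantee cost $\eps$, the precision $1/\delta$ must be a tower of height $\Theta(\eps^{-2})$.
\item We give three applications: a description of the closure of MPNNs in terms of edits, a sharp stability theorem for fractional isomorphism of simple graphs, and the optimal tower height for nearly equitable partitions.
\end{itemize}

\section{Background}

\textbf{Basic Notation.} We write $\lambda$ for Lebesgue measure on $[0,1]$ and ignore null sets. The $j$-fold logarithm is $\log^{(j)}$. We set $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$, rounding non-integer arguments up, and $\log^*x=\min\{j:\tow(j)\ge x\}$. The symbol $\asymp$ means equality up to constant factors.

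A bounded kernel $X:[0,1]^2\to\R$ acts on functions by $X\phi(x)=\int X(x,y)\phi(y)\,dy$. Its norms $\|X\|_1$ and $\|X\|_2$ are taken on $[0,1]^2$, and $\|X\|_\square=\sup_{A,B}|\int_{A\times B}X|$. All partitions are finite and measurable. If $P$ is the operator that averages over the cells of a partition $\cP$, then $PX$ averages the first variable of $X$, and $XP$ the second. Both operations contract $\|\cdot\|_1$ and $\|\cdot\|_2$. A \emph{chain} is a sequence $\cP_0,\cP_1,\dots$ of successively finer partitions. Its averaging operators are denoted by $E_0,E_1,\dots$.

\textbf{Graphon-Signals.} A graphon-signal $(W,f)$ consists of a symmetric measurable $W:[0,1]^2\to[0,1]$ and a measurable map $f$ from $[0,1]$ to the Euclidean unit ball $\mathbb B^p$. The case $p=0$ is that of graphons without attributes. An attributed graph on $n$ nodes is identified with a step graphon-signal on $n$ equal intervals.

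\textbf{Iterated Degree Measures.} Let $\cH^0=\mathbb B^p$ and $\cH^{t+1}=\cH^t\times\mathcal M_{\le1}(\cH^t)$, where $\mathcal M_{\le1}$ denotes the Borel measures of mass at most one, with the weak$^*$ topology. The \emph{iterated degree measures} (IDMs) $\gamma_t=\gamma_{(W,f),t}$ of a node are
\[
\gamma_0(x)=f(x),\qquad \gamma_{t+1}(x)=\big(\gamma_t(x),\,(\gamma_t)_*(W(x,\cdot)\lambda)\big).
\]
The \emph{distribution of IDMs} (DIDM) of order $L$ is $\Gamma_{(W,f),L}=(\gamma_L)_*\lambda$. We write $(W,f)\equiv_L(U,g)$ if the DIDMs of order $L$ coincide, and $\equiv_\infty$ if this holds for all $L$.

\textbf{DIDM Mover's Distance.} For measures with total masses $\|\mu\|\le\|\nu\|$, let
\[
\OT_d(\mu,\nu)=\OT_d(\nu,\mu)=\inf_\pi\int d\,{\rm d}\pi+\|\nu\|-\|\mu\|,
\]
where $\pi$ has first marginal $\mu$ and second marginal at most $\nu$. Let $d^0$ be the Euclidean distance, and $d^{t+1}((\alpha,\mu),(\beta,\nu))=d^t(\alpha,\beta)+\OT_{d^t}(\mu,\nu)$. Following \cite{rjl},
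\[
\DM^L((W,f),(U,g))=\OT_{d^L}\big(\Gamma_{(W,f),L},\Gamma_{(U,g),L}\big).
\]
This quantity is nondecreasing in $L$. From \cite{rjl} we use that $\cH^L$ is compact, that $d^L$ and $\OT_{d^L}$ are continuous, and that the map from a graphon-signal to its DIDM is continuous in cut distance and has compact image.

\textbf{Message Passing Neural Networks.} An $L$-layer MPNN computes $h_0=\varphi_0(f)$ and $h_t=\varphi_t(h_{t-1},Wh_{t-1})$, and outputs $\psi(\int h_L)\in\R$. The maps $\varphi_t$ and $\psi$ are Lipschitz. The output depends only on the DIDM of order $L$ and is Lipschitz in cut distance. The universal approximation theorem of \cite{rjl} states that every $\DM^L$-continuous real function of graphon-signals is a uniform limit of $L$-layer MPNNs.

\section{Repairing Graphon-Signals through Edits}

The \emph{edit distance} is $d_{\rm edit}((W,f),(W',f'))=\|W-W'\|_1+\|f-f'\|_1$, where $\|f\|_1$ is the integral of the Euclidean norm of $f$.

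\begin{definition}[Repair Cost]
For $1\le L\le\infty$, the \emph{repair cost} $\Delta_L((W,f),(U,g))$ is the infimum of
\[
d_{\rm edit}((W,f),(W',f'))+d_{\rm edit}((U,g),(U',g'))
\]
over all graphon-signals with $(W',f')\equiv_L(U',g')$. For finite $L$, the \emph{repair modulus} $\omega_{L,p}(\delta)$ is the supremum of $\Delta_L$ over all pairs with attributes in $\mathbb B^p$ and $\DM^L\le\delta$.
\end{definition}

\textbf{Both Inputs Must Be Edited.} Split $[0,1]$ into two halves, with attributes $0$ and $\delta$. Let $W$ be the complete bipartite graphon between the halves, and let $U=1-W$. Then $\DM^1\le\delta/2$, and erasing the attributes repairs the pair at cost $\delta$. However, each of the two DIDMs of order one determines its graphon up to relabeling. The triangle densities are $0$ and $1/4$, so a repair that leaves either input untouched costs at least $1/12$.

\section{Repair Cost and Its Relation to DIDM Mover's Distance}

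Our first theorem determines the repair modulus at every fixed depth.

\begin{theorem}[Repair at Fixed Depth]\label{T1}
Fix $p\ge1$ and $L\ge1$. As $\delta\to0$,
\[
\omega_{L,p}(\delta)\asymp
\begin{cases}
\delta^{1/2} & \text{if } L=1,\\[2pt]
\delta^{1/(p+3)} & \text{if } L=2,\\[2pt]
\left(\dfrac{\log^{(L-1)}(1/\delta)}{\log^{(L-2)}(1/\delta)}\right)^{1/p} & \text{if } L\ge3.
\end{cases}
\]
Without attributes, $\omega_{1,0}(\delta)\asymp\delta$ and $\omega_{L+1,0}(\delta)\asymp\omega_{L,1}(\delta)$. The constants depend only on $L$ and $p$.
\end{theorem}

These rates deteriorate with the depth. Nevertheless, a single modulus serves all depths, and closeness at a large finite depth allows a repair at infinite depth.

\begin{theorem}[Repair at All Depths]\label{T2}
Fix $p\ge0$.
\begin{enumerate}
\item[(a)] As $\delta\to0$, we have $\sup_{L\ge1}\omega_{L,p}(\delta)\asymp(\log^*(1/\delta))^{-1/2}$.
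\item[(b)] There is $C=C(p)$ such that, for all $L\ge1$, $\DM^L\le1/\tow(CL)$ implies $\Delta_\infty\le C/\sqrt L$.
\end{enumerate}
\end{theorem}

The upper bounds are proved in Appendices \ref{B} and \ref{C}. We run the WL test with attributes and neighbor counts rounded on randomly shifted grids. This gives a chain of partitions over which the two graphons nearly satisfy a linear system that forces $\equiv_L$. We then solve the system exactly, within $[0,1]$, at a cost that is linear in the error. This linearity is what makes the exponents sharp.

The lower bounds are proved in Appendix \ref{D}, by one construction. Its \emph{core} is a graphon on which each WL round reveals exponentially many new classes, even after any small edit. We attach a Hamming cube whose coordinates are indexed by the final classes. Further nodes prefer one half of the cube in the first graphon, and have no preference in the second. Opposite halves of a cube are very close in transport distance. They can be confused, however, only if the edits destroy a constant fraction of the coordinates.

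\section{Theoretical Applications}

The results of this section are proved in Appendix \ref{E}.

\textbf{Universal Approximation.} The universality theorem of \cite{rjl} assumes continuity in an iterated transport distance, which can be hard to verify. Stability under edits suffices.

\begin{corollary}\label{C1}
Let $F$ be a real function of graphon-signals, and let $L\ge1$.
\begin{enumerate}
\item[(a)] $F$ is a uniform limit of $L$-layer MPNNs if and only if it is constant on $\equiv_L$-classes and uniformly continuous for $d_{\rm edit}$.
\item[(b)] If $F$ is constant on $\equiv_\infty$-classes and $1$-Lipschitz for $d_{\rm edit}$, then some $L$-layer MPNN approximates it with uniform error $O_p(L^{-1/2})$.
\end{enumerate}
\end{corollary}

\textbf{Stability of Fractional Isomorphism.} Let $G,H$ be simple graphs on $n$ nodes, with adjacency matrices $A_G,A_H$. They are \emph{fractionally isomorphic} if $A_GS=SA_H$ for a doubly stochastic matrix $S$. This is equivalent to $G\equiv_\infty H$ \cite{tinhofer,rsu}. B\"oker's tree distance \cite{boker} measures the failure of the equation:
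\[
\delta_{\rm tree}(G,H)=\frac1{n^2}\min_S\max_{I,J}\Big|\sum_{i\in I,\,j\in J}(A_GS-SA_H)_{ij}\Big|.
\]
Let $N(G,H)$ be the least number of edge insertions and deletions, in the two graphs together, that makes them fractionally isomorphic.

\begin{theorem}\label{T3}
As $\delta\to0$,
\[
\sup\big\{N(G,H)/n^2:\ n\ge1,\ \delta_{\rm tree}(G,H)\le\delta\big\}\asymp(\log^*(1/\delta))^{-1/2}.
\]
\end{theorem}

This has the form of a removal lemma. It holds for graphs of every order, and its tower-type bound is necessary, including the order of the height.

\textbf{Nearly Equitable Partitions.} A partition with averaging operator $E$ is \emph{equitable} for $W$ if $WE=EWE$, that is, if nodes in one cell have equal degrees into every cell.

\begin{corollary}\label{C2}
There are $c,C>0$ such that the following holds for small $\eps$. Every graphon has a partition with $\|WE-EWE\|_1\le\eps$ and at most $\tow(C\eps^{-2})$ cells. For some graphon, every such partition has at least $\tow(c\eps^{-2})$ cells.
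\end{corollary}

The upper bound is standard. For a closely related relaxation of regularity, Garbe and Hladk\'y \cite{gh} obtained a lower bound with height of order $\eps^{-1/3}$. Fox and Lov\'asz \cite{fl} obtained height of order $\eps^{-2}$ under the stronger requirement that the total Szemer\'edi irregularity be at most $\eps$.

\section{Discussion}

Qualitatively, closeness in the DIDM mover's distance is exact WL equivalence up to small edits. Quantitatively, the two notions separate at the third layer. From that depth on, two attributed graphs can be exponentially close in the DIDM mover's distance, and hence for MPNNs with bounded Lipschitz constants and biases, while the WL test separates them robustly.

Our results have some limitations. In Theorems \ref{T1} and \ref{T2} the repaired edges may be weighted; we keep the graphs simple only in Theorem \ref{T3}. We have not optimized the dependence of the constants on $L$ and $p$. Finally, as in \cite{rjl}, the normalization is that of dense graphs. We do not treat the sparse setting of \cite{agl}.

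\begin{thebibliography}{99}\small
\bibitem{agl} O. Amran, T. Gilat, R. Levie. A graphop analysis of graph neural networks on sparse graphs: generalization and universal approximation. arXiv:2602.08785, 2026.
\bibitem{boker} J. B\"oker. Graph similarity and homomorphism densities. ICALP, 2021.
\bibitem{fine} J. B\"oker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. NeurIPS, 2023.
\bibitem{charikar} M. Charikar. Similarity estimation techniques from rounding algorithms. STOC, 2002.
\bibitem{chen} S. Chen, S. Lim, F. M\'emoli, Z. Wan, Y. Wang. Weisfeiler-Lehman meets Gromov-Wasserstein. ICML, 2022.
\bibitem{chuang} C.-Y. Chuang, S. Jegelka. Tree mover's distance: bridging graph metrics and stability of graph neural networks. NeurIPS, 2022.
\bibitem{robust} A. Dahan, M. Grohe, D. Neuen, T. Novotn\'y. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584, 2026.
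\bibitem{within} Edit distance and domination within Weisfeiler-Leman classes. arXiv:2612.11574, 2026.
\bibitem{fl} J. Fox, L. M. Lov\'asz. A tight lower bound for Szemer\'edi's regularity lemma. Combinatorica, 2017.
\bibitem{gh} F. Garbe, J. Hladk\'y. A tower lower bound for the degree relaxation of the Regularity Lemma. Preprint, 2024.
\bibitem{gowers} W. T. Gowers. Lower bounds of tower type for Szemer\'edi's uniformity lemma. Geom. Funct. Anal., 1997.
\bibitem{gr} J. Greb\'ik, I. Rocha. Fractional isomorphism of graphons. Combinatorica, 2022.
\bibitem{hh} J. Hladk\'y, E. K. Hng. Approximating fractionally isomorphic graphons. European J. Combin., 2023.
\bibitem{it} P. Indyk, N. Thaper. Fast image retrieval via embeddings. Workshop on Statistical and Computational Theories of Vision, 2003.
\bibitem{lovasz} L. Lov\'asz. \emph{Large Networks and Graph Limits}. AMS, 2012.
\bibitem{morris} C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI, 2019.
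\bibitem{ms} G. Moshkovitz, A. Shapira. A short proof of Gowers' lower bound for the regularity lemma. Combinatorica, 2016.
\bibitem{rsu} M. Ramana, E. Scheinerman, D. Ullman. Fractional isomorphism of graphs. Discrete Math., 1994.
\bibitem{rjl} L. Rauchwerger, S. Jegelka, R. Levie. Generalization, expressivity, and universality of graph neural networks on attributed graphs. arXiv:2411.05464, 2024.
\bibitem{ryser} H. J. Ryser. Combinatorial properties of matrices of zeros and ones. Canad. J. Math., 1957.
\bibitem{tinhofer} G. Tinhofer. Graph isomorphism and theorems of Birkhoff type. Computing, 1986.
\bibitem{xu} K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.
\end{thebibliography}

\appendix

\section{Additional Related Work}\label{A}

Recent works relate the WL test to the edit distance \emph{between} two graphs \cite{robust,within}. That distance measures the cost of making the graphs isomorphic, and it can be large when our repair cost is zero.

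Several of our tools have known origins. Random partitions and shifted grids are standard in the study of transport distances \cite{charikar,it}. Lemma \ref{balance} builds on the edge transfers used for the Gale--Ryser theorem \cite{ryser}. Theorem \ref{T2}(b) uses the energy increment of Szemer\'edi's regularity lemma. The layered form of our core comes from Gowers \cite{gowers} (see also \cite{ms,gh}), and the use of a stopped random walk to fit $\eps^{-2}$ layers comes from Fox and Lov\'asz \cite{fl}. We analyze the core as a decoding problem in which one exceptional set serves all layers, so that errors do not accumulate.

\section{Exact Repair over a Fixed Chain}\label{B}

\subsection{A Linear Certificate for Indistinguishability}

\begin{lemma}\label{cert}
Let $\cP_0,\dots,\cP_{L-1}$ be a chain, and let $f$ be constant on the cells of $\cP_0$. If
\begin{equation}\label{system}
WE_t=E_{t+1}WE_t\quad(0\le t\le L-2),\qquad WE_{L-1}=UE_{L-1},
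\end{equation}
then $(W,f)\equiv_L(U,f)$, and $\gamma_{(W,f),t}$ is constant on the cells of $\cP_t$ for $t\le L-1$.
\end{lemma}

\begin{proof}
The two maps $\gamma_0$ agree and are constant on the cells of $\cP_0$. Suppose that the two maps $\gamma_t$ agree and are constant on the cells of $\cP_t$, where $t\le L-1$. The last entry of $\gamma_{(W,f),t+1}(x)$ places mass $W\one_B(x)$ at $\gamma_t(B)$, for each $B\in\cP_t$. These masses are the same for $U$, since $WE_t=UE_t$. If $t\le L-2$, they are also constant on the cells of $\cP_{t+1}$. The claim follows by induction.
\end{proof}

\subsection{Balancing Degrees}

\begin{lemma}\label{balance}
Let $\cQ$ refine $\cP$, with averaging operators $Q$ and $P$. To each symmetric kernel $X$ with values in $[a,b]$ one can assign a symmetric kernel $\widehat X$ with values in $[a,b]$ such that
\[
\widehat XP=QXP,\qquad \|\widehat X-X\|_1\le4\|(I-Q)XP\|_1,
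\]
and $\widehat XQ$ depends only on $XQ$.
\end{lemma}

We call this operation \emph{balancing over $(\cP,\cQ)$}.

\begin{proof}
For a bounded function $v$, define $S_\cP v$ on each cell $B\in\cP$ as follows. It is $v_+\int_Bv/\int_Bv_+$ if $\int_Bv>0$, it is $-S_\cP(-v)$ if $\int_Bv<0$, and it is zero otherwise. Thus $S_\cP v$ lies pointwise between $0$ and $v$, has a single sign on each cell, and has the same cell integrals as $v$.

The map $T=S_\cP S_\cQ$ is odd, $Tv$ lies between $0$ and $v$, and
\[
PTv=Pv,\qquad \|Tv\|_1=\|Pv\|_1,\qquad QTv=S_\cP Qv.
\]
For the last identity, note that $w=S_\cQ v$ has a single sign on each cell of $\cQ$, so that $Q(w_\pm)=(Qv)_\pm$.

For a kernel $X$, not necessarily symmetric, put
\[
(RX)(x,\cdot)=X(x,\cdot)-\E_{x'}\,T\big(X(x,\cdot)-X(x',\cdot)\big),
\]
where $x'$ is uniform in the $\cQ$-cell of $x$. Each value $(RX)(x,y)$ is an average of numbers between $X(x,y)$ and $X(x',y)$, so it lies in $[a,b]$. Oddness of $T$ gives $Q(RX)=QX$. The three identities above show, respectively, that $(RX)P=QXP$, that $\|RX-X\|_1\le2\|(I-Q)XP\|_1$, and that $(RX)Q$ depends only on $XQ$.

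Now let $X$ be symmetric, and put $X_1=RX$ and $X_2=R(X_1^\top)$. Since $X_1^\top Q=XQ$, we have $X_2P=QXP$ and $\|X_2-X_1^\top\|_1\le2\|(I-Q)XP\|_1$, and $X_2Q$ depends only on $XQ$. Moreover, $X_2^\top Q=X_1Q$. Hence $\widehat X=(X_2+X_2^\top)/2$ has all the stated properties.
\end{proof}

We also need to change the block means of a graphon $W$ to those of a graphon $M=QMQ$. Consider a block on which $W$ has mean $a$ and $M$ has value $a'$. If $a'<a$, multiply $W$ by $a'/a$. If $a'>a$, multiply $1-W$ by $(1-a')/(1-a)$. We call this \emph{rescaling to $M$}. It costs exactly $\|QWQ-M\|_1$, and on each block it is an affine map determined by $a$ and $a'$.

\subsection{Solving the System at Linear Cost}

\begin{proposition}\label{repair}
Let $\cP_0,\dots,\cP_{L-1}$ be a chain. Suppose that $\|(I-E_{t+1})WE_t\|_1\le\eta$ for $t\le L-2$, and that $\|(W-U)E_{L-1}\|_1\le\tau$. Then some graphons $W',U'$ satisfy \eqref{system} and
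\[
\|W-W'\|_1+\|U-U'\|_1=O\big(9^L(\eta+\tau)\big).
\]
\end{proposition}

\begin{proof}
Write $Q=E_{L-1}$.

\emph{Step 1: the last equation.} Balance $K=W-U$ over $(\cP_{L-1},\cP_{L-1})$. This gives $|\widehat K|\le1$, $\|\widehat K-K\|_1\le8\tau$, and $\widehat KQ=D$, where $D=QKQ$. Define pointwise
\[
K'=\frac{\widehat K-D}{1+|D|}.
\]
Then $|K'|\le1$, and $K'Q=0$ because $D$ is constant on blocks. Since $|K'-\widehat K|\le2|D|$, we have $\|K'-K\|_1\le10\tau$. Where $K'>K$, raise $W$, and lower $U$ if $W$ reaches $1$, until the difference is $K'$. Where $K'<K$, do the reverse. We obtain graphons with $W_1Q=U_1Q$, at total cost at most $10\tau$. This settles the case $L=1$.

\emph{Step 2: a target for the other equations.} Let $L\ge2$ and $\eta_1=\eta+20\tau$, so that $\|(I-E_{t+1})W_1E_t\|_1\le\eta_1$. Starting from $W^{(0)}=W_1$, obtain $W^{(t+1)}$ by balancing $W^{(t)}$ over $(\cP_t,\cP_{t+1})$, for $t=0,\dots,L-2$. This step enforces the equation with index $t$. It preserves those with index $s<t$, because
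\[
W^{(t+1)}E_s=E_{t+1}W^{(t)}E_s=W^{(t)}E_s.
\]
The costs $r_t=\|W^{(t)}-W_1\|_1$ satisfy $r_{t+1}\le r_t+4(\eta_1+2r_t)$. Therefore $W^*=W^{(L-1)}$ satisfies the first group of equations in \eqref{system}, and $r:=r_{L-1}\le9^{L-1}\eta_1$.

\emph{Step 3: both conditions together.} Rescale $W_1$ and $U_1$ to $QW^*Q$, at cost at most $r$ each. The same affine maps act on both graphons, so the results satisfy $W_2Q=U_2Q$. Now balance $W_2$ and $U_2$ over $(\cP_{L-2},\cP_{L-1})$, at cost at most $4(\eta_1+2r)$ each. By the last assertion of Lemma \ref{balance}, the results satisfy $W'Q=U'Q$. Finally,
\[
W'E_{L-2}=QW_2E_{L-2}=QW^*E_{L-2}=W^*E_{L-2},
\]
so $W'$ inherits the first group of equations from $W^*$.
\end{proof}

\section{Proofs of the Upper Bounds}\label{C}

\subsection{The WL Test with Random Rounding}

Let $1/\eps$ and $1/\eta$ be integers greater than one. Define
\begin{equation}\label{param}
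k_0=(3/\eps)^p,\quad \Lambda_0=1+p/\eps,\quad k_{t+1}=k_t(2k_t/\eta)^{k_t},\quad \Lambda_{t+1}=2\Lambda_tk_t/\eta.
\end{equation}

\begin{lemma}\label{chain}
Suppose that $\DM^L((W,f),(U,g))\le\delta$, where $\delta>0$. After a measure-preserving relabeling of $(U,g)$, we have $\|f-g\|_1\le2\delta$, and there is a chain with $|\cP_t|\le k_t$ such that
\[
\|f-E_0f\|_1\le\sqrt p\,\eps,\qquad \|(I-E_{t+1})WE_t\|_1\le\eta,\qquad \|(W-U)E_{L-1}\|_1\le4\Lambda_{L-1}\delta.
\]
\end{lemma}

\begin{proof}
Partition $\cH^L$ into finitely many small Borel sets. Cut their preimages under the two IDM maps according to a nearly optimal coupling, and match pieces of equal measure. By uniform continuity of $d^L$, this gives a relabeling with
\begin{equation}\label{align}
\int d^L\big(\gamma_{(W,f),L}(x),\gamma_{(U,g),L}(x)\big)\,dx\le2\delta.
\end{equation}
In particular, $\|f-g\|_1\le2\delta$.

Let $u_0,u_1,\dots$ be independent and uniform in $[0,1)$. Define random colorings $c_t$ of $\cH^t$ by
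\[
c_0(a)=\big(\lfloor a_j/\eps+u_0\rfloor\big)_{j\le p},\qquad
c_{t+1}(\alpha,\mu)=\Big(c_t(\alpha),\big(\lfloor \tfrac{k_t}{\eta}\,\mu(c_t=i)+u_{t+1}\rfloor\big)_i\Big),
\]
where $i$ ranges over the possible colors of $c_t$. By induction, there are at most $k_t$ of these. Since $\Pr(\lfloor a+u\rfloor\ne\lfloor b+u\rfloor)\le|a-b|$,
\begin{equation}\label{sep}
\Pr\big(c_{t+1}(\alpha,\mu)\ne c_{t+1}(\beta,\nu)\big)\le\Pr\big(c_t(\alpha)\ne c_t(\beta)\big)+\frac{k_t}\eta\,\E\sum_i|\mu(c_t=i)-\nu(c_t=i)|.
\end{equation}
We claim that, for all $t$,
\begin{equation}\label{lip}
\Pr\big(c_t(\alpha)\ne c_t(\beta)\big)\le\Lambda_td^t(\alpha,\beta),\qquad
\E\sum_i|\mu(c_t=i)-\nu(c_t=i)|\le2\Lambda_t\OT_{d^t}(\mu,\nu).
\end{equation}
The first bound holds for $t=0$. At any $t$ it implies the second, because for each admissible coupling $\pi$ the sum is at most $2\pi\{c_t(\alpha)\ne c_t(\beta)\}+\big|\|\mu\|-\|\nu\|\big|$. The two bounds and \eqref{sep} then give the first bound at $t+1$.

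Let $\cP_t$ consist of the level sets of $c_t\circ\gamma_{(W,f),t}$. The bound on $f-E_0f$ is immediate. Two nodes in one cell of $\cP_{t+1}$ have degrees into each cell of $\cP_t$ that differ by at most $\eta/k_t$. This gives the second bound. Both hold for every choice of the shifts.

For the third, let $B_i$ and $B_i'$ be the sets of nodes with $c_{L-1}$-color $i$ in $(W,f)$ and in $(U,g)$. Then
\begin{equation}\label{last}
\|(W-U)E_{L-1}\|_1\le\sum_i\|W\one_{B_i}-U\one_{B_i'}\|_1+\sum_i\lambda(B_i\triangle B_i').
\end{equation}
By \eqref{lip} and the definition of $d^L$, the expectation of the right side is at most $2\Lambda_{L-1}$ times the integral in \eqref{align}. Some choice of shifts therefore gives the third bound.
\end{proof}

Replace both signals by $E_0f$, and apply Proposition \ref{repair} and Lemma \ref{cert}. This yields
\begin{equation}\label{master}
\omega_{L,p}(\delta)=O\big(\sqrt p\,\eps+9^L(\eta+\Lambda_{L-1}\delta)\big),
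\end{equation}
with an absolute constant.

\subsection{The Upper Bounds in Theorem \ref{T1}}

Take $\eta=\eps$. By \eqref{master}, $\omega_{L,p}(\delta)=O(\eps)$ whenever $1/\delta\ge\Lambda_{L-1}/\eps$.

Let $p\ge1$. We have $\Lambda_0=O(\eps^{-1})$ and $\Lambda_1=O(\eps^{-p-2})$, which settles $L=1$ and $L=2$. For $L\ge3$ and small $\eps$, \eqref{param} gives
\[
\log k_1=O\big(\eps^{-p}\log\tfrac1\eps\big),\qquad k_{t+1}\le\exp(k_t^2)\quad(t\ge1),\qquad \Lambda_{L-1}/\eps\le k_{L-2}^{O(1)}.
\]
Hence $\log^{(L-2)}(\Lambda_{L-1}/\eps)=O(\eps^{-p}\log\frac1\eps)$. With $\ell=\log^{(L-2)}(1/\delta)$, we may therefore take $\eps=O((\log\ell/\ell)^{1/p})$.

Let $p=0$. Then $\Lambda_0=1$, which settles $L=1$. Also $k_1=\Lambda_1=2/\eps$, so the remaining estimates are those for $p=1$, shifted by one index. \qed

\subsection{The Upper Bounds in Theorem \ref{T2}}\label{alldepth}

Put $L_0=\eps^{-2}+1$ and $\eta=9^{-L_0}\eps$. The numbers $N_t=\max(k_t,\Lambda_t,2/\eta)$ satisfy $N_{t+1}\le N_t^{3N_t}\le2^{2^{N_t}}$, so $N_{L_0}\le\tow(O(\eps^{-2}))$. Assume that $1/\delta\ge\tow(C\eps^{-2})$, with $C$ large. For $L\le L_0$, \eqref{master} gives $\omega_{L,p}(\delta)=O(\eps)$.

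Now suppose that $\DM^{L_0}\le\delta$. Lemma \ref{chain} gives a chain with $\|(W-U)E_{L_0-1}\|_1\le\eps$. By orthogonality,
\[
\sum_{t=0}^{L_0-2}\|(E_{t+1}-E_t)W\|_2^2\le1,
\]
so $\|(E_{t+1}-E_t)WE_t\|_1\le\eps$ for some $t\le L_0-2$. With $E=E_t$ and $M=EWE$, we obtain
\begin{equation}\label{equit}
\|WE-M\|_1\le2\eps,\qquad \|UE-M\|_1\le3\eps.
\end{equation}
Rescale $U$ to $M$, balance both graphons over $(\cP_t,\cP_t)$, and replace both signals by $E_0f$. The total cost is $O(\eps)$, and the results satisfy $W'E=U'E=M$. Lemma \ref{cert}, applied to constant chains, shows that $\Delta_\infty=O(\eps)$.

For $L\ge L_0$ we have $\DM^{L_0}\le\DM^L$ and $\Delta_L\le\Delta_\infty$. This completes the upper bound in (a). Part (b) follows by taking $1/\eps=\lfloor\sqrt{L-1}\rfloor$ when $L\ge5$. For smaller $L$ it holds because $\Delta_\infty\le3$. \qed

\section{Proofs of the Lower Bounds}\label{D}

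Let $q=\max(p,1)$. Throughout this appendix, $\kappa>0$ is a small absolute constant, $\eps$ is small in terms of $\kappa$ and $q$, and $m$ is an integer with $-1\le m\le\kappa\eps^{-2}$. Constants in $O(\cdot)$ do not depend on $\kappa$, $\eps$ or $m$, and $o(\cdot)$ refers to $\eps\to0$, uniformly in $m$. The depth is
\[
L=m+2\quad\text{if } p\ge1,\qquad L=m+3\quad\text{if } p=0.
\]

\subsection{The Construction}

\begin{lemma}\label{code}
Let $n\ge2$ be a power of two. There is a subgroup $\cC_n\subseteq\{\pm1\}^n$ of size at least $e^{n/8}$ whose distinct words differ in at least $n/4$ places, and for which the coordinates of a uniform word are centered and uncorrelated.
\end{lemma}

\begin{proof}
This is the Gilbert--Varshamov argument. The words $(-1)^a$, with $a$ an affine function on $\mathbb F_2^{\log_2n}$, form a subgroup of minimum distance $n/2$. Extend it to a maximal subgroup $\cC_n$ of minimum distance at least $n/4$. By maximality, the balls of radius $n/4$ about its words cover the cube. Each ball has relative size at most $e^{-n/8}$, by Hoeffding's inequality. The coordinates are distinct nontrivial characters of $\cC_n$, since this already holds on the initial subgroup.
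\end{proof}

The node set has three parts $V_0,V_1,V_2$, each of measure $1/3$. Each part is a finite set whose elements are represented by equal intervals. Edits need not respect these intervals. We first treat $m\ge0$.

\textbf{The Core.} We define finite sets $\Sigma_t$, whose sizes $n_t$ are powers of two. Let $\Sigma_0$ be a cubical grid of mesh $\eps$ in the ball of radius $1/2$ in $\R^q$, with $n_0\asymp\eps^{-q}$. With $J=\lfloor\log_{32}(1/\eps)\rfloor$, let
\[
\Sigma_1=\Big\{\sum_{l=1}^J32^{-l}(w_l,-w_l):\ w_l\in\cC_{n_0/2}\Big\},\qquad \Sigma_{t+1}=\eps\,\cC_{n_t}\quad(t\ge1).
\]
We regard each element of $\Sigma_{t+1}$ as a function on $\Sigma_t$. The difference $u$ of two distinct elements satisfies
\begin{equation}\label{flat}
\|u\|_\infty\ge\eps,\qquad \frac1{n_t}\sum_{j\in\Sigma_t}|u(j)|\ge\frac15\|u\|_\infty.
\end{equation}
For $t\ge1$ this follows from Lemma \ref{code}. For $t=0$, let $l$ be the first index at which the words differ. Then $|u|\le\frac{64}{31}32^{-l}$ everywhere, and $|u|\ge\frac{60}{31}32^{-l}$ on at least a quarter of $\Sigma_0$. In particular, distinct tuples of words give distinct elements. Consequently,
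\begin{equation}\label{growth}
n_1\ge e^{Jn_0/16},\qquad n_{t+1}\ge e^{n_t/8},\qquad n_t\ge\tow(t),\qquad \sum_{t\ge0}n_t\sum_{s>t}n_s^{-1/2}=o(1).
\end{equation}

Let $V_0=\Sigma_0\times\dots\times\Sigma_m$. On $V_0\times V_0$, define $X_0=0$ and
\[
X_t(x,y)=X_{t-1}(x,y)+\one\big[|X_{t-1}(x,y)|\le\tfrac18\big]\,\big(x_t(y_{t-1})+y_t(x_{t-1})\big).
\]
The kernel $X_t$ is symmetric and depends only on the coordinates up to $t$. We have $|X_1|\le2/31$ and $|X_t|\le1/4$.

Call a pair $(x,y)$ \emph{frozen} if $|X_m(x,y)|>1/8$. For any other pair, all the indicators above equal one. For independent uniform $x,y\in V_0$, the increments with $t\ge2$ are martingale differences of variance at most $2\eps^2$. By Chebyshev's inequality, the fraction of frozen pairs is $O(m\eps^2)=O(\kappa)$.

\begin{lemma}\label{noise}
For $2\le s\le m$, measurable $\phi$ with $|\phi|\le1$, and $x,y$ uniform in $V_0$,
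\[
\E_x\big|\E_y\,(X_s-X_{s-1})(x,y)\phi(y)\big|\le2\eps\,n_{s-1}^{-1/2}.
\]
\end{lemma}

\begin{proof}
The term $x_s(y_{s-1})$ contributes $\sum_jx_s(j)a_j$, where $a_j$ depends only on $x_0,\dots,x_{s-1}$ and $|a_j|\le1/n_{s-1}$. The coordinates of $x_s$ are orthogonal, so its $L^2$ norm is at most $\eps n_{s-1}^{-1/2}$.

For the other term, put $b_j=\E[y_s(j)\phi(y)\mid y_0,\dots,y_{s-1}]$. Bessel's inequality gives $\sum_jb_j^2\le\eps^2$. The contribution at $x$ is at most $\E_y|b_{x_{s-1}}|$ in absolute value, and the mean of this over $x$ is at most $\eps n_{s-1}^{-1/2}$.
\end{proof}

\textbf{The Cube.} Put $k=n_m/2$, and identify $\Sigma_m$ with $\{1,\dots,k\}\times\{\pm1\}$. If $m=0$, do this so that $(i,1)$ and $(i,-1)$ are neighbors in the grid. Let $V_1=\{\pm1\}^k$ and $V_2=\{1,\dots,k\}\times\{\pm1\}$.

Define a symmetric kernel $X$ as follows. It equals $X_m$ on $V_0\times V_0$. For $z\in V_1$,
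\[
X(z,y)=\eps sz_i\qquad\text{if } y\in V_0 \text{ and } y_m=(i,s),\quad\text{or if } y=(i,s)\in V_2.
\]
It vanishes on all remaining pairs. Let $Y$ agree with $X$, except that $Y=0$ between $V_1$ and $V_2$. Fix a unit vector $\mathbf e\in\R^q$, and let $f(x)=x_0$ on $V_0$, $f=\mathbf e$ on $V_1$, and $f=-\mathbf e$ on $V_2$.

For $m=-1$, take $k=1$, let $X$ vanish on all pairs that meet $V_0$, and set $f=0$ on $V_0$. Give the two elements of $V_1$ the attributes $\mathbf e$ and $(1-\eps)\mathbf e$. The other definitions are unchanged.

The rows of $X_1$ have mean zero. Hence Lemma \ref{noise} gives $\|X\one\|_1=o(\eps)$. Also $X\one=Y\one$, and $X\one=0$ if $m\le1$.

\textbf{The Pair.} If $p\ge1$, take $W=\frac12+X$ and $U=\frac12+Y$, both with signal $f$. If $p=0$, encode the scalar function $f$ in the degrees. Writing $(f\oplus f)(x,y)=f(x)+f(y)$, take
\[
W=\tfrac12+X+\tfrac18f\oplus f,\qquad U=\tfrac12+Y+\tfrac18f\oplus f.
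\]
In both cases $W$ and $U$ are graphons.

\subsection{The Pair Is Close in DIDM Mover's Distance}

\begin{lemma}\label{close}
The distance $\DM^L$ of the pair is at most $\eps^2$ if $m=-1$, at most $27\eps^3/k$ if $m=0$, and at most $6^L/k$ if $m\ge1$.
\end{lemma}

\begin{proof}
Let $\rho_t(x,x')$ be the $d^t$-distance between the IDM of $x$ in $W$ and the IDM of $x'$ in $U$. If $W(x,\cdot)\lambda$ and $U(x',\cdot)\lambda$ have equal mass, then for every coupling $\pi$ of them,
\[
\rho_{t+1}(x,x')\le\rho_t(x,x')+\int\rho_t\,{\rm d}\pi.
\]
We track three maxima of $\rho_t$:
\begin{itemize}
\item $e_t$, over pairs with $x=x'$ or $x,x'\in V_2$;
\item $b_t$, over neighbors in the cube $V_1$;
\item $a_t$, over \emph{twins}, meaning elements of $V_0$ that differ only in the sign $s$ of the last coordinate.
\end{itemize}
Then $e_0=0$ and $\DM^L\le e_L$.

If $x=x'\notin V_2$, the two rows agree outside $V_2$ and have equal mass on $V_2$. If $x=(i,s)$ and $x'$ lie in $V_2$, the rows differ by $\eps sz_i$ on $V_1$. In that case, keep their common part in place and move the excess along direction $i$ of the cube. Thus
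\[
e_{t+1}\le2e_t+\eps b_t.
\]
For $m=-1$, we have $b_0=\eps$ if $p\ge1$, while $b_0=0$ and $b_1=\eps/8$ if $p=0$. This gives the first claim.

Let $m\ge0$, so that $b_0=0$. The rows of two cube neighbors agree on $V_1$ and have equal mass on $V_2$. On $V_0$ they are matched by moving mass $\eps/(3k)$ between twins. Thus
\[
b_{t+1}\le b_t+e_t+\eps a_t/k.
\]
The quantity $h_t=e_t+\eps b_t$ satisfies $h_{t+1}\le3h_t+\eps^2a_t/k$, and so
\[
e_L\le2h_{L-1}\le\frac{3^L\eps^2}{k}\max_{t\le L-2}a_t.
\]
For $m=0$, we have $a_0=\eps$ if $p\ge1$, while $a_0=0$ and $a_1=\eps/8$ if $p=0$. For $m\ge1$, use the bound $d^t\le3\cdot2^t-1$, which follows from the definition by induction.
\end{proof}

\subsection{The Core Survives Small Edits}

Consider an edit of the first member of the pair, of cost at most $\kappa\eps$. If $p\ge1$, write it as $(W',f')$ and put $X'=W'-\frac12$. If $p=0$, write it as $W'$ and put
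\begin{equation}\label{recover}
f'=8\big(W'\one-\tfrac12\big)-\int f,\qquad X'=W'-\tfrac12-\tfrac18f'\oplus f'.
\end{equation}
In the second case $f'-f=8(W'-W)\one+8X\one$. So in both cases
\begin{equation}\label{budget}
\|X'-X\|_1+\|f'-f\|_1=O(\kappa\eps).
\end{equation}
Write $r(x)=\int|X'-X|(x,y)\,dy$.

Call a function \emph{known at time $t$} if it is a Borel function of the edited IDM of order $t$, or of order $t+1$ when $p=0$. Then $f'$ is known at time $0$. If $\phi$ is bounded and known at time $t$, then $X'\phi$ is known at time $t+1$.

Round $f'$ to a nearest value of $f$. This gives guesses $\hat V_0,\hat V_1,\hat V_2$ for the three parts, known at time $0$. By \eqref{budget}, they are wrong on a set of measure $O(\kappa\eps)$. For $m\ge0$ it also gives a guess $\hat x_0$ on $\hat V_0$, which is wrong on a set of measure $O(\kappa)$.

\begin{lemma}\label{decode}
Let $m\ge0$. There are maps $x\mapsto\hat x_t$ from $\hat V_0$ to $\Sigma_t$, known at time $t$, and a set $Z\subseteq V_0$ with $\lambda(Z)\le1/150$, such that every $x\in V_0\setminus Z$ lies in $\hat V_0$ and has $\hat x_t=x_t$ for all $t\le m$.
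\end{lemma}

\begin{proof}
\emph{The decoder.} Suppose that the guesses up to time $t<m$ are defined. For $j\in\Sigma_t$, let $\phi_{t,j}$ be the indicator of $\{y\in\hat V_0:\hat y_t=j\}$. For $a\in\Sigma_0\times\dots\times\Sigma_{t+1}$, put
\[
H_j(a)=\int_{V_0}X_{t+1}(a,y)\phi_{t,j}(y)\,dy.
\]
Let $\hat x_{t+1}$ be the first element $w\in\Sigma_{t+1}$, in a fixed order, that minimizes
\[
\sum_j\big|X'\phi_{t,j}(x)-H_j(\hat x_0,\dots,\hat x_t,w)\big|.
\]
The table $H$ does not depend on $x$, so $\hat x_{t+1}$ is known at time $t+1$.

\emph{The exceptional set.} For $x\in V_0$, let
\[
\nu(x)=\sum_{t<m}\sum_{j\in\Sigma_t}\Big|\int_{V_0}(X_m-X_{t+1})(x,y)\phi_{t,j}(y)\,dy\Big|.
\]
By Lemma \ref{noise} and \eqref{growth}, $\int_{V_0}\nu=o(\eps)$. This does not require the guesses to be correct. Let $Z$ consist of those $x\in V_0$ for which at least one of the following holds:
\begin{itemize}
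\item $x\notin\hat V_0$ or $\hat x_0\ne x_0$;
\item $r(x)+\nu(x)>\eps/100$;
\item $(x,y)$ is frozen for more than a $1/50$ fraction of $y\in V_0$.
\end{itemize}
Markov's inequality gives $\lambda(Z)=O(\kappa)+o(1)\le1/150$.

\emph{Induction.} The guesses at time $0$ are correct on $V_0\setminus Z$. Suppose that this holds up to time $t$, and fix $x\in V_0\setminus Z$. Since $\sum_j\phi_{t,j}\le1$,
\begin{equation}\label{true}
\sum_j\big|X'\phi_{t,j}(x)-H_j(x_0,\dots,x_{t+1})\big|\le r(x)+\nu(x)+\lambda(\hat V_0\setminus V_0)<\frac\eps{50}.
\end{equation}
Let $w\ne x_{t+1}$ and $u=x_{t+1}-w$. By the definition of $X_{t+1}$,
\[
H_j(x_0,\dots,x_t,x_{t+1})-H_j(x_0,\dots,x_t,w)=\int_{V_0}\one\big[|X_t(x,y)|\le\tfrac18\big]\,u(y_t)\,\phi_{t,j}(y)\,dy.
\]
Unless $y\in Z$ or $(x,y)$ is frozen, the integrand equals $u(j)\one[y_t=j]$ for every $j$. The excluded $y$ form at most a $2/50$ fraction of $V_0$. For each of them, the discrepancies sum over $j$ to at most $2\|u\|_\infty$. By \eqref{flat}, the two rows of the table are therefore at $\ell_1$-distance at least
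\[
\frac13\Big(\frac15-\frac4{50}\Big)\|u\|_\infty\ge\frac\eps{25}.
\]
Together with \eqref{true}, this shows that $x_{t+1}$ is the unique minimizer.
\end{proof}

\subsection{The Pair Cannot Be Repaired Cheaply}

\begin{proposition}\label{far}
The pair has $\Delta_L\ge\kappa\eps$.
\end{proposition}

\begin{proof}
Suppose that there is a repair of cost at most $\kappa\eps$, and use the notation above for its first member. We first find functions $\zeta_1,\dots,\zeta_k$ with values in $[-1,1]$, known at time $m+1$, such that
\begin{equation}\label{bits}
\frac1k\sum_i\int_{V_1}|\zeta_i(z)-z_i|\,dz\le\frac16.
\end{equation}
For $m=-1$, the sign obtained by rounding $f'$ has this property.

For $m\ge0$, let $\psi_i(y)=s$ if $y\in V_0$ and $y_m=(i,s)$, and let $\psi_i(y)=0$ otherwise. Define $\hat\psi_i$ in the same way from $\hat V_0$ and $\hat y_m$. Then $\sum_i|\hat\psi_i|\le1$, and Lemma \ref{decode} gives
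\[
\sum_i\|\hat\psi_i-\psi_i\|_1\le2\lambda(Z)+O(\kappa\eps)\le\frac1{50}.
\]
For $z\in V_1$, we have $X\psi_i(z)=\eps z_i/(3k)$ and $|X(z,\cdot)|\le\eps$. Let $\zeta_i$ be the truncation of $(3k/\eps)X'\hat\psi_i$ to $[-1,1]$. Then
\[
\frac1k\sum_i|\zeta_i(z)-z_i|\le\frac{3r(z)}\eps+\frac3{50}.
\]
Integrating over $V_1$ gives \eqref{bits}.

Now consider
\[
\Phi=\int_{\hat V_2}\max_i|X'\zeta_i(x)|\,dx.
\]
For $x=(i,s)\in V_2$, we have $|X\zeta_i(x)|\ge\eps\int_{V_1}z_i\zeta_i(z)\,dz$. By \eqref{bits}, the mean of the last integral over $i$ is at least $1/6$. With \eqref{budget}, it follows that $\Phi\ge\eps/18-O(\kappa\eps)$.

The indicator of $\hat V_2$ and the functions $\zeta_i$ are Borel functions of IDMs of order $L-1$. Apply the same Borel functions, with values in $\{0,1\}$ and $[-1,1]$, to the second edited member. This gives a set $\tilde V_2$ and functions $\tilde\zeta_i$. Define $Y'$ from that member just as $X'$ was defined from the first. The two DIDMs of order $L$ coincide, so
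\[
\Phi=\int_{\tilde V_2}\max_i|Y'\tilde\zeta_i(x)|\,dx.
\]
Here we use that the constants entering $X'\zeta_i$, namely $\int\zeta_i$ and, for $p=0$, $\int f'\zeta_i$, are also determined by the DIDM. The rows of $Y$ vanish on $V_2$, and hence
\[
\Phi\le\|Y'-Y\|_1+\lambda(\tilde V_2\setminus V_2)=O(\kappa\eps).
\]
For small $\kappa$, this is a contradiction.
\end{proof}

\subsection{The Lower Bounds in Theorems \ref{T1} and \ref{T2}}

Combine Lemma \ref{close} with Proposition \ref{far}. For $m=-1$ and $m=0$, a repair cost of at least $\kappa\eps$ occurs at distances $\eps^2$ and $O_q(\eps^{q+3})$. This gives the two power laws. For fixed $m\ge1$, \eqref{growth} gives
\[
\log^{(m)}(k/6^L)\ge c\,\eps^{-q}\log(1/\eps)
\]
for some $c>0$. With $\ell=\log^{(m)}(1/\delta)$, we may therefore take $\eps$ to be a small constant multiple of $(\log\ell/\ell)^{1/q}$. In the remaining case $L=1$, $p=0$, the constant graphons $0$ and $\delta$ are at distance $\delta$. Any repair equalizes their edge densities, so it costs at least $\delta$. This proves Theorem \ref{T1}.

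For Theorem \ref{T2}(a), take $m=\lfloor\kappa\eps^{-2}\rfloor$. The repair cost is at least $\kappa\eps$, while the distance is at most $2\cdot6^{m+3}/\tow(m)\le1/\tow(m-1)$. \qed

\section{Proofs of the Applications}\label{E}

\subsection{Proof of Corollary \ref{C1}}

(a) Every $L$-layer MPNN has both properties, and they pass to uniform limits. Conversely, if $F$ has both, then Theorem \ref{T1} shows that $F$ is continuous for $\DM^L$. The universal approximation theorem of \cite{rjl} then applies.

(b) Let $\delta=1/\tow(CL)$, as in Theorem \ref{T2}(b). The order-$L$ DIDMs of graphon-signals form a compact set. Cover it by finitely many open sets $\{\Gamma:\OT_{d^L}(\Gamma,\Gamma_{(W_i,f_i),L})<\delta\}$, and take a subordinate continuous partition of unity $(\chi_i)$. The values of $F$ on any pair differ by at most $\Delta_\infty$. Hence the continuous function $\sum_iF(W_i,f_i)\chi_i$ is within $C/\sqrt L$ of $F$. Approximate it by an MPNN. \qed

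\subsection{The Upper Bound in Theorem \ref{T3}}

Use the parameters of Appendix \ref{alldepth}, with $p=0$. Suppose that $\delta_{\rm tree}(G,H)\le\delta\le1/\tow(C\eps^{-2})$, with $C$ large, and let $S$ attain the minimum.

\emph{Small graphs.} Let $n<k_{L_0}\eps^{-3}$. Minimizing the largest absolute entry of $A_GS-SA_H$ over doubly stochastic $S$ is a linear program in $n^2+1$ variables, with coefficients in $\{0,\pm1\}$. By Cramer's rule, its value is zero or at least $1/(n^2+1)!$. The value is at most $\delta n^2$, so it is zero when $C$ is large, and no edits are needed. From now on, $n\ge k_{L_0}\eps^{-3}$.

\emph{A common partition.} Let $W,U$ be the graphons of $G,H$, acting on functions of the nodes with the uniform measure. By Birkhoff's theorem, $S$ is the mean of a random permutation matrix. Let $x$ be a uniform node and $x'$ its image, so that $Sv(x)=\E[v(x')\mid x]$.

Independently, color both graphs with the random colorings $c_t$ of Lemma \ref{chain}. At time $t$, let $B_i$ and $B_i'$ be the color classes in $G$ and $H$, and put $w_i=W\one_{B_i}$ and $v_i=U\one_{B_i'}$. Let $\pi_t$ be the probability that $x$ and $x'$ receive different colors, and let $\sigma_t=\E\sum_i|w_i(x)-v_i(x')|$.

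Condition on $c_t$, and let $\pi$ be the conditional probability of different colors. Then $\|\one_{B_i}-S\one_{B_i'}\|_1\le\pi$, and the definition of $\delta_{\rm tree}$ gives $\|(WS-SU)\one_{B_i'}\|_1\le2\delta$. Hence $\|w_i-Sv_i\|_1\le\pi+2\delta$. The same bound holds for $v_i-S^\top w_i$. Therefore
\[
\E\big[(w_i(x)-v_i(x'))^2\mid c_t\big]=\langle w_i,w_i-Sv_i\rangle+\langle v_i,v_i-S^\top w_i\rangle\le2(\pi+2\delta).
\]
By Jensen's inequality and \eqref{sep},
\[
\sigma_t\le k_t\sqrt{2(\pi_t+2\delta)},\qquad \pi_{t+1}\le\pi_t+k_t\sigma_t/\eta,\qquad \pi_0=0.
\]
With $K=4k_{L_0}^2/\eta$, induction gives $\pi_t+2\delta\le K^2(2\delta)^{2^{-t}}$ for $t\le L_0$. For large $C$, this implies $\sigma_{L_0-1}+2\pi_{L_0-1}\le\eps$. By \eqref{last}, some permutation and some shifts give $\|(W-U)E_{L_0-1}\|_1\le\eps$. As in Appendix \ref{alldepth}, we obtain a partition of the nodes into at most $k_{L_0}$ cells that satisfies \eqref{equit}.

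\emph{Exact regularity.} Cut each cell uniformly at random into pieces of size $s=\eps^{-2}$ and a remainder of size less than $s$. The remainders contain at most $\eps n$ nodes. In both graphs, isolate these nodes and delete all edges inside pieces. This takes $O(\eps n^2)$ edits.

In the original graphs, the number of neighbors of a fixed node in a random piece is hypergeometric, with standard deviation at most $\sqrt s=\eps s$. For distinct pieces $A,B$, let $D_{AB}=\lfloor sM(A,B)\rfloor$. By \eqref{equit}, some choice of pieces satisfies
\[
\sum_{A\ne B}\ \sum_{v\in A}|\deg(v,B)-D_{AB}|=O(\eps n^2)
\]
in both graphs.

A bipartite graph with two sides of size $s$ can be made $D$-regular, for $0\le D\le s$, with at most $3R$ edits, where $R=\sum_v|\deg v-D|$. First add or delete at most $R/2$ edges to reach $sD$ edges, which at most doubles the sum. Then, while two nodes on one side satisfy $\deg v>D>\deg v'$, move an edge from $v$ to $v'$. Each move uses two edits and lowers the sum by two.

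Apply this to every pair of distinct pieces in both graphs. The pieces and the set of isolated nodes now form a common equitable partition with the same degrees. By Lemma \ref{cert}, the graphs are fractionally isomorphic. Thus $N(G,H)=O(\eps n^2)$. \qed

\subsection{The Lower Bound in Theorem \ref{T3}}

Take $W,U$ from Appendix \ref{D}, with $p=0$ and $m=\lfloor\kappa\eps^{-2}\rfloor$. The coordinates of the cube are orthonormal, so Bessel's inequality gives $\|W-U\|_\square\le k^{-1/2}$. Independent sampling of edges gives simple graphs $G_n,H_n$ on $n$ nodes whose graphons converge to $W,U$ in cut norm. Taking $S=I$, we get $\delta_{\rm tree}(G_n,H_n)\le2k^{-1/2}\le1/\tow(m-1)$ for large $n$.

Suppose that $N(G_n,H_n)\le\kappa\eps n^2/4$ for infinitely many $n$. We use two standard facts \cite{lovasz}. Graphons are compact in cut distance. Also, the distance $\delta_1$, defined as the infimum of the $L^1$ distance over relabelings, is jointly lower semicontinuous in cut distance.

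Along a subsequence, the repaired graphs therefore converge to graphons $W',U'$ with $\delta_1(W,W')+\delta_1(U,U')\le\kappa\eps/2$. Continuity of DIDMs gives $W'\equiv_\infty U'$. After relabeling, this contradicts Proposition \ref{far}. \qed

\subsection{Proof of Corollary \ref{C2}}

The upper bound follows from \eqref{equit} with $U=W$. For the lower bound, take $W$ from Appendix \ref{D}, with $p=0$ and $m=\lfloor\kappa\eps^{-2}\rfloor$. Suppose that a partition $\cP$ has $\|WE-EWE\|_1\le\kappa\eps/4$. Balancing over $(\cP,\cP)$ gives a graphon $W'$ within $\kappa\eps$ of $W$ for which $\cP$ is equitable. By Lemma \ref{cert}, all IDMs of $W'$ are constant on the cells of $\cP$, and hence so is the guess $\hat x_m$ of Lemma \ref{decode}. That guess is correct on at least $49/50$ of $V_0$. Thus $|\cP|\ge\frac{49}{50}n_m\ge\frac{49}{50}\tow(m)$, and rescaling $\eps$ completes the proof. \qed

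\end{document}
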